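# Ranked Representations of the Beta Process Can Make Posterior Inference Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Several inference schemes for the beta process keep the atom weights in decreasing order. We prove that this constraint can make them fail for a time exponential in the sample size $N$. Consider the binary latent feature model with known variances and $L$ linearly independent true features, and start from the true allocation with its columns out of order. If the misordered frequencies are close, every posterior-invariant sampler that changes $o(N)$ rows per step remains for $e^{cN}$ steps in a set of exponentially small posterior probability. This holds at any noise level, with or without truncation. At low noise, it holds for arbitrary frequencies at truncation level $L$, and under an explicit condition at higher levels. The sampled weights then stay near the isotonic regression of the frequencies. For low noise, distinct frequencies and truncation level $L$, we also treat random starts from which a noiseless iteration recovers the features. The blocked Gibbs sampler finds the correct order with limiting probability $1/L!$, whereas a re-ranked sampler for the same posterior converges within $\lceil\log N\rceil$ iterations.

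## 1 INTRODUCTION

The beta process (Hjort, 1990) is a standard prior for latent feature models, owing to its link with the Indian buffet process (Thibaux and Jordan, 2007). To compute with its atoms, one must list them in some order. Decreasing order of weight (Ferguson and Klass, 1972) is attractive because truncation then discards the least mass (Campbell et al., 2019). For one value of the concentration parameter, Teh et al. (2007) built a slice sampler on the ranked weights, and Doshi-Velez et al. (2009) built a variational inference (VI) scheme. Zhang et al. (2025) introduced the truncated inverse-Lévy measure representation (TILe-Rep) for general concentration, together with a blocked Gibbs sampler and a VI scheme.

Ordering has long been suspected of harming computation. Celeux et al. (2000) warned against ordering constraints in mixture models. For stick-breaking mixtures, Porteous et al. (2006) and Papaspiliopoulos and Roberts (2008) proposed label-swapping moves, and Kurihara et al. (2007) reordered the labels in VI. Teh et al. (2007) proposed a semi-ordered sampler that leaves the active features unranked. To our knowledge, no theorem quantifies the effect of ranking on inference for the beta process. Tosh and Dasgupta (2014) proved slow mixing for a Gaussian mixture sampler, but no ordering is involved there. The bounds of Franzolini and Gaffi (2026) for Dirichlet process slice samplers concern the cost per iteration.

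In this paper, we show that the effect can be exponential, and we identify what the algorithms return instead of the posterior. The dimension and the variances are fixed throughout. Except in Theorem 3, the data have a fixed number $L$ of linearly independent features.

(i) A misordered start traps every sampler that updates few rows at a time, for any ranked prior with full support. This occurs at any noise level when the misordered frequencies are close. It also occurs at low noise, provided that there are no spare atoms or condition (4) holds. In the low-noise case, coordinate-wise VI is trapped permanently.

(ii) The trap also occurs with positive probability for data drawn from the untruncated beta process model itself, in dimension at least two.

(iii) Suppose that the noise is low, the frequencies are distinct and there are no spare atoms. Among the random starts from which a noiseless iteration finds the features, a limiting fraction $1-1/L!$ leads the blocked Gibbs sampler into a trap. From the same starts, a re-ranked sampler converges within $\lceil\log N\rceil$ iterations.

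The lower bounds use a bottleneck argument in the tradition of Jerrum (1992); see also Bandeira et al. (2023). The main work is to find a bottleneck that survives infinitely many spare atoms. Re-ranking is a finite version of the semi-ordered idea of Teh et al. (2007). Our analysis of it draws on the use of Bernstein–von Mises theorems by Kamatani (2014) and Ascolani and Zanella (2024), and on the contraction argument of Balakrishnan et al. (2017).

Section 2 sets up the model, Section 3 states the trapping results, and Section 4 studies specific inference schemes. Section 5 discusses the limitations. All proofs are in Appendix A.

## 2 BETA PROCESS AND RANKED MODELS

The beta process with concentration $\alpha$ and mass $\gamma$ has Lévy density $\gamma\rho(w)$, where $\rho(w)=\alpha w^{-1}(1-w)^{\alpha-1}$ on $(0,1)$. Write $\bar\rho(x)=\int_x^1\rho(w)dw$. The TILe-Rep keeps the $K$ largest weights $J_1>\dots>J_K$, whose joint density is

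$$\gamma^K e^{-\gamma\bar\rho(x_K)}\prod_{k=1}^K\rho(x_k),\qquad 1>x_1>\dots>x_K>0. \tag{1}$$

We also allow $K=\infty$. The binary latent feature model is

$$X_n=Z_n\Phi+\sigma e_n,\qquad z_{nk}\sim\mathrm{Ber}(J_k),\qquad \Phi_k\sim\mathcal N(0,\sigma_\phi^2I_D),\qquad e_n\sim\mathcal N(0,I_D), \tag{2}$$

for $n=1,\dots,N$, where $\sigma$ and $\sigma_\phi$ are known. Put $\theta=(J,\Phi)$. We write $\Pi$ for the prior, $M$ for the joint law of $(X,Z,\theta)$, and $m(X,Z)$ and $m(X)$ for its marginal densities. The law of one observation given $\theta$ is $F_\theta$.

**The data.** Fix $L$ with $2\le L\le K$, linearly independent features $\Phi_1^*,\dots,\Phi_L^*$, and frequencies $p\in(0,1)^L$. The data are $X_n=Z_n^*\Phi^*+\sigma e_n$, with independent $z^*_{nk}\sim\mathrm{Ber}(p_k)$. We pad $Z^*$ with zero columns. The true densities are denoted by $f_0$, and the law of one observation by $F_0$. The vector $p$ need not be decreasing. Here and below, "decreasing" permits ties.

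**The prior.** Unless we specify the beta process, the weights may be any decreasing summable sequence in $(0,1)$, independent of $\Phi$, such that

$$\Pi\Big(\sum_{k\le L}|J_k-y_k|+\sum_{k>L}J_k<\delta\Big)>0\quad\text{for all }\delta>0\text{ and all decreasing }y\in(0,1)^L. \tag{3}$$

The beta process satisfies (3) for all $\alpha$, $\gamma$ and $K\geq L$. Indeed, the density (1) is positive, and given $J_{L+1}=x$, the later weights have expected sum at most $\gamma\int_0^xw\rho(w)dw$.

**The trap.** Let $q$ be the isotonic regression of $p$, meaning its least squares projection onto the decreasing vectors. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. Then $q$ is also the unique decreasing minimiser of $J\mapsto\sum_{k\le L}\mathrm{kl}(p_k,J_k)$ (Robertson et al., 1988, Section 1.5). Define

$$I=\sum_{k\le L}\mathrm{kl}(p_k,q_k),\qquad U_\varepsilon=\{\theta:\ |J_k-q_k|\le\varepsilon,\ |\Phi_k-\Phi_k^*|\le\varepsilon\text{ for all }k\le L\}.$$

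We always take $0<\varepsilon\le\varepsilon_0$, where $3\varepsilon_0$ is the smallest distance from a true feature to the span of the others.

**Local samplers.** A *local sampler* is a sequence of Markov steps on $(Z,\theta)$, possibly with auxiliary variables. Each step preserves the posterior and changes at most $a_N=o(N)$ rows of $Z$. It may change $\theta$ in any way. The sampler is *started at $Z^0$* if all other variables are first drawn from their posterior given $Z^0$.

This class contains the ordered slice sampler of Teh et al. (2007). With the variances held fixed, it also contains the sampler of Zhang et al. (2025), including its Hamiltonian update of the weights. For a collapsed sampler, we append a conditional draw of $\Phi$ to each step.

## 3 EXPONENTIAL TRAPS OF RANKED REPRESENTATIONS

We say that $Z$ is *close* to $Z^*$ if it vanishes beyond column $L$ and differs from $Z^*$ in at most $\sigma^4N$ rows. Limits are taken as $N\to\infty$, and probabilities cover both the data and the algorithm.

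**Theorem 1.** *Fix $\varepsilon$, and suppose that one of the following holds.*

*(a) The noise level $\sigma$ is arbitrary, $p$ lies in a sufficiently small neighbourhood of a given decreasing vector $p^\circ\in(0,1)^L$, and $Z^0=Z^*$.*

*(b) The vector $p$ is fixed, $\sigma$ is sufficiently small, and $Z^0$ is close to $Z^*$ with probability tending to one. In addition, either $K=L$ or*

$$p_k(1-q_k)<q_k\quad\text{and}\quad(1-p_k)q_k<1-q_k\qquad\text{for all }k\le L. \tag{4}$$

*Then there is $c>0$ such that every local sampler started at $Z^0$ satisfies*

$$\mathbb P(\theta^t\in U_\varepsilon\text{ for all }0\le t\le e^{cN})\to1.$$

*The neighbourhood, the noise threshold and $c$ do not depend on the prior or the sampler. In case (b), $c$ does not depend on $\sigma$.*

If $p^\circ$ has a tie, case (a) includes misordered vectors $p$. Condition (4) holds for every order of the frequencies when they all lie in $[0.4,0.6]$.

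For misordered $p$, the trap gives the wrong answer. Let $d$ be the metric for weak convergence defined in Appendix A.1.

**Proposition 2.** *Suppose that $p$ is not decreasing and $\varepsilon<\min(q_L,1-q_1)$. Then $\inf_{\theta\in U_\varepsilon}d(F_\theta,F_0)>0$. Moreover, for some $c'>0$, we have $\Pi(U_\varepsilon\mid X)\le e^{-c'N}$ with probability tending to one.*

For example, take $p=(0.4,0.6)$ and low noise. A sampler that starts from the exact allocation reports weights near $(0.5,0.5)$ for an exponential time, however large $K$ is. In an exchangeable model, a failure to switch labels does not affect label-invariant summaries. Here every draw has the wrong sampling distribution $F_\theta$. The synthetic experiment of Zhang et al. (2025) uses equal frequencies, for which $q=p$ and this bias vanishes.

Condition (4) says that a spare atom cannot profit from copying or cancelling a feature. In the noiseless model with weights $q$, adding an atom of small weight $w$ at $\Phi_k^*$ changes the divergence from the truth by $w\{1-p_k(1-q_k)/q_k\}+O(w^2)$. An atom at $-\Phi_k^*$ gives the second inequality.

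The trap does not depend on the true number of features being finite.

**Theorem 3.** *Take the beta process with $K=\infty$, $D\ge2$ and arbitrary $\alpha,\gamma,\sigma,\sigma_\phi$. Draw $(X,Z^*,\theta^*)$ from $M$. There are $\varepsilon,c>0$ and a set $B$ with $\Pi(B)>0$ such that the following holds conditionally on $\theta^*\in B$. Every local sampler started at $Z^*$ with its first two columns exchanged satisfies*

$$\mathbb P(|\Phi_1^t-\Phi_1^*|>\varepsilon\text{ for all }t\le e^{cN})\to1,$$

*whereas $\Pi(|\Phi_1-\Phi_1^*|>\varepsilon\mid X)\to0$ almost surely.*

## 4 POSTERIOR INFERENCE SCHEMES

### 4.1 Blocked Gibbs Sampler

We now show that the sampler enters the traps by itself. Let $K=L$. Each iteration draws $Z$ given $(\theta,X)$, and then $\theta$ given $(Z,X)$. The initial value $\theta^0$ is independent of the data, has $J^0\in(0,1)^L$, and has exchangeable features. A draw from the prior qualifies.

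A sampler may fail to find the features for reasons unrelated to ranking. To separate the two issues, consider the following noiseless iteration, a population version of BP-means (Broderick et al., 2013). Let $Q_p$ be the product Bernoulli law with means $p$.

1. For each $u\in\{0,1\}^L$, let $z(u)\in\{0,1\}^L$ minimise $|u\Phi^*-z\Phi|$.
2. Replace $\Phi$ by the minimiser of $\sum_uQ_p(u)|u\Phi^*-z(u)\Phi|^2$.

Let $\mathcal G$ be the set of initial matrices from which this iteration reaches a row permutation of $\Phi^*$ in finitely many rounds, with all minimisers unique. It contains a neighbourhood of $\Phi^*$, so it has positive prior probability. For a permutation $\pi$, let $q^\pi$ and $U_\varepsilon^\pi$ denote the regression and the trap when the true features are listed in the order $\pi$.

**Theorem 4.** *Let $K=L$ and $\mathbb P(\Phi^0\in\mathcal G)>0$. There is $c>0$ such that, for every $\pi$,*

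$$\lim_{\sigma\to0}\limsup_{N\to\infty}\Big|\,\mathbb P\big(\theta^t\in U_\varepsilon^\pi\text{ for all }\log N\le t\le e^{cN}\ \big|\ \Phi^0\in\mathcal G\big)-\frac1{L!}\Big|=0.$$

The theorem determines the limiting law of the reported weights. Suppose that no two distinct nonempty subsets of the frequencies have the same average. The entries of $q^\pi$ are the slopes of the least concave majorant of the partial sums of $p_{\pi(1)},\dots,p_{\pi(L)}$. For uniform $\pi$, the lengths of its linear pieces are distributed as the cycle lengths of a uniform permutation (Sparre Andersen, 1954; Spitzer, 1956).

Hence the $L$ frequencies collapse to $\sum_{k\le L}1/k$ distinct values on average. All the reported weights coincide with probability $1/L$, while they are all correct with probability $1/L!$.

### 4.2 VI Scheme

For a law $\nu$ of $(Z,\theta)$, the evidence lower bound is $\mathcal L(\nu)=\log m(X)-\mathrm{KL}(\nu\,\|\,\Pi(\cdot\mid X))$. Among laws that fix the allocation at $Z$, its largest value is $\log m(X,Z)$.

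**Theorem 5.** *Suppose that $p$ is not decreasing, and that $K=L$ or (4) holds. There is $\eta>0$ such that, for small $\sigma$, the following holds with probability tending to one. Let $\nu_0,\nu_1,\dots$ be any laws such that:*

- *the rows of $Z$ are independent under each $\nu_t$, and $Z=Z^*$ under $\nu_0$;*
- *each update changes the law of at most one row;*
- *$\mathcal L(\nu_t)\ge\log m(X,Z^*)-\eta N$ for all $t$.*

*Then $\mathcal L(\nu_t)\le\log m(X)-NI/2$ for all $t$. In contrast, the matrix $Z^\downarrow$ obtained by sorting the columns of $Z^*$ by frequency satisfies $\log m(X,Z^\downarrow)\ge\log m(X)-NI/10$.*

The third condition holds for any ascent on $\mathcal L$, or on a lower bound for $\mathcal L$, whose initial objective is at least $\log m(X,Z^*)-\eta N$.

### 4.3 Re-ranked Sampler

Take the prior (1) with finite $K$, and let $m_k$ be the sum of column $k$ of $Z$. We replace the update of $\theta$ in the blocked Gibbs sampler by three steps.

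1. Draw unordered weights $W\in(0,1)^K$ from the density proportional to
$$e^{-\gamma\bar\rho(\min_kW_k)}\prod_{k=1}^KW_k^{m_k-1}(1-W_k)^{N-m_k+\alpha-1}. \tag{5}$$
2. Sort $W$ to obtain $J$, and apply the same permutation to the columns of $Z$.
3. Draw $\Phi$ given $(Z,X)$.

When no column is empty, (5) can be sampled by rejection from independent beta variables. In general, its first factor equals $\int_0^{\min W}\gamma\rho(y)e^{-\gamma\bar\rho(y)}dy$, so the weights are independent given one auxiliary variable $y$.

This update preserves the posterior. To see why, permute the labels of a posterior draw uniformly at random. For the resulting symmetric law, steps 1 and 3 are Gibbs updates that commute with permutations, and sorting maps this law back to the posterior.

When the re-ranked sampler is started at $Z^0$, we obtain $\theta^0$ by these three steps. Let $\Delta_t$ be the total variation distance between $\Pi(\cdot\mid X)$ and the law of $\theta^t$ given the data and the starting value.

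**Theorem 6.** *The re-ranked sampler has the following properties, for $p$ in any order.*

*(a) Let $K=L$, let the $p_k$ be distinct, and let $\sigma$ be arbitrary. Started at $Z^*$, it satisfies $\lim_{t\to\infty}\limsup_N\mathbb E\Delta_t=0$.*

*(b) Let $K=L$ and let the $p_k$ be distinct. Started as in Theorem 4, it satisfies*
$$\lim_{\sigma\to0}\limsup_{N\to\infty}\mathbb E\big(\Delta_{\lceil\log N\rceil}\mid\Phi^0\in\mathcal G\big)=0.$$

*(c) Let $L\le K<\infty$, and let $\sigma,\delta>0$ be arbitrary. Started at $Z^*$, it satisfies $\mathbb P(d(F_{\theta^t},F_0)\le\delta\text{ for all }t\le e^{cN})\to1$ for some $c>0$.*

Theorems 4 and 6(b) concern the same posterior and the same starting law. The gap between $e^{cN}$ and $\log N$ is therefore caused by the way the ranking is enforced.

### 4.4 Beta Process Factor Analysis Model

In the factor analysis model, $X_n=\sum_kw_{nk}z_{nk}\Phi_k+\sigma e_n$, with independent scores $w_{nk}\sim\mathcal N(0,\sigma_w^2)$ and known $\sigma_w$. We include these scores in both the model and the data, and treat them as auxiliary variables.

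**Proposition 7.** *Theorem 1(a) and Proposition 2 hold for this model, with distances between features measured up to sign.*

## 5 DISCUSSION

Ranking minimises the truncated mass, but it ties the weight of a feature to the column that holds it. Our results suggest using the ranking to define the prior and releasing it during the weight update.

The analysis has several limits. The constants come from compactness arguments and are not explicit. With spare atoms, we do not describe what happens when neither (4) nor case (a) of Theorem 1 applies. We prove fast mixing only for $K=L$, and the random-start results are conditional on $\mathcal G$, whose probability we do not estimate. Finally, a move that swaps two whole columns is not local, so our lower bounds do not apply to samplers that include such moves.

## A PROOFS

We abbreviate "with probability tending to one" to w.h.p.

### A.1 Preliminary Lemmas

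Let $x_n$ denote the first $L$ entries of $Z_n$. Let $\mathcal M$ be the set of laws of $(x\Phi+\xi,x)$, where $x\sim Q_J$, $J\in(0,1)^L$, $\Phi\in\mathbb R^{L\times D}$, and $\xi$ is independent of $x$ with an arbitrary law. Under (2), given $\theta$, the pairs $(X_n,x_n)$ are i.i.d. with a law $\mu_\theta\in\mathcal M$. The variable $\xi$ collects the noise and all the spare atoms. Write $\mu_0$ for the true law of $(X_n,Z_n^*)$.

On both $\mathbb R^D\times\{0,1\}^L$ and $\mathbb R^D$, we use the metric $d(\mu,\mu')=\sum_{j\ge1}2^{-j}|\mu(g_j)-\mu'(g_j)|$, where the $g_j$ are continuous, $[0,1]$-valued and convergence determining. Let $\hat\mu$ be the empirical law of $N$ draws from $\mu$. Then $d(\hat\mu,\mu)$ has mean at most $1/(2\sqrt N)$, and replacing one draw changes it by at most $1/N$. McDiarmid's inequality gives

$$\mathbb P(d(\hat\mu,\mu)>s)\le e^{-Ns^2/2}\qquad\text{for }N\ge s^{-2}. \tag{6}$$

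**Lemma 1.** *Let $G$ be an event determined before the sampler starts. Suppose that the law of $(X,Z^0)$ restricted to $G$ has density at most $e^{Na}m$. If every step preserves the posterior, then for all $t$ and all events $E$,*

$$\mathbb P\big(G\cap\{(X,Z^t,\theta^t)\in E\}\big)\le e^{Na}M(E).$$

*Proof.* The restricted law of the data and the initial state is at most $e^{Na}M$, with $M$ extended to the auxiliary variables. Each step preserves $M$ and preserves inequalities between measures. ∎

**Lemma 2.** *For each $\eta>0$, the following hold w.h.p.*

*(i) $m(X,Z^*)\ge e^{-N(I+\eta)}f_0(X,Z^*)$.*

*(ii) $m(X)\ge e^{-N\eta}f_0(X)$.*

*(iii) If $\sigma\le\sigma(\eta,p,\Phi^*)$, then $m(X,Z)\ge e^{-N(I+\eta)}f_0(X)$ for every $Z$ close to $Z^*$.*

*Proof.* We follow Schwartz (1965). The divergence between the true law of one complete row and its law under $\theta$ is

$$\kappa(\theta)=\sum_{k\le L}\mathrm{kl}(p_k,J_k)-\sum_{k>L}\log(1-J_k)+\frac1{2\sigma^2}\mathbb E\Big|\sum_{k\le L}z^*_{1k}(\Phi_k-\Phi_k^*)\Big|^2.$$

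By (3), there is a set $B$ with $\Pi(B)>0$ on which $\kappa<I+\eta/2$, and on which $|\Phi_k-\Phi_k^*|\le\sigma$ and $q_L/2\le J_k\le(1+q_1)/2$ for $k\le L$. Jensen's inequality and the law of large numbers give, w.h.p.,

$$\int_Bf_\theta(X,Z^*)\,\Pi(d\theta)\ge e^{-N(I+\eta)}f_0(X,Z^*),$$

where $f_\theta$ is the density under $\theta$. This proves (i).

For (ii), list the true features in decreasing order, so that $I=0$. Then repeat the argument for $X$ alone, using $\mathrm{KL}(F_0\|F_\theta)\le\kappa(\theta)$.

For (iii), take $\sigma\le1$ and $\theta\in B$. Changing the first $L$ entries of row $n$ of $Z^*$ changes $\log f_\theta$ by at most $C(\sigma^{-2}+\sigma^{-1}|e_n|)$. We have $\sum_n|e_n|^2\le2DN$ w.h.p. By Cauchy–Schwarz, the total change over any $\sigma^4N$ rows is then at most $C'\sigma N$, with $C'$ depending only on $(p,\Phi^*)$. Also, $-N^{-1}\log f_0(Z^*\mid X)$ converges to the conditional entropy of $Z_1^*$ given $X_1$. By Fano's inequality, this entropy tends to zero with $\sigma$. Apply the last display with $\eta/2$ in place of $\eta$. ∎

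**Lemma 3.** *(i) If $\mu_i\in\mathcal M$ converge weakly to $\mu$, and the means of $x$ under $\mu$ lie in $(0,1)$, then $\mu\in\mathcal M$ and the parameters $(J,\Phi)$ converge.*

*(ii) If $\mu\in\mathcal M$ has first marginal $F_0$, and $|\Phi_k-\Phi_k^*|\le\varepsilon_0$ for all $k\le L$, then $\mu=\mu_0$.*

*Proof.* (i) The weights converge because they are the means of $x$. The conditional laws of the first coordinate given $x$ also converge. Given $x=0$, this is the law of $\xi$. Given the $k$-th unit vector, it is the translate of that law by $\Phi_k$. Tightness keeps the translations bounded. Their limit is unique because no probability law is invariant under a nonzero translation.

(ii) We compare zeros, a classical device in the decomposition of distributions (Linnik and Ostrovskii, 1977). The law of $\xi$ is a conditional law of $X$ on an event of positive probability, so it has all exponential moments. For $t\in\mathbb C^D$,

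$$\mathbb Ee^{t\cdot\xi}\prod_k(1-J_k+J_ke^{t\cdot\Phi_k})=e^{\sigma^2t\cdot t/2}\prod_l(1-p_l+p_le^{t\cdot\Phi_l^*}). \tag{7}$$

Put $\ell(y)=\log((1-y)/y)$. The left side vanishes on the hyperplane $t\cdot\Phi_k=\ell(J_k)+i\pi$. The right side vanishes only on the hyperplanes $t\cdot\Phi_l^*=\ell(p_l)+i\pi(2j+1)$ with $j\in\mathbb Z$. A hyperplane covered by countably many hyperplanes equals one of them. Hence, for some $l$, $j$ and real $a$,

$$\Phi_k=a\Phi_l^*,\qquad a(2j+1)=1,\qquad\ell(J_k)=a\,\ell(p_l).$$

The choice of $\varepsilon_0$ forces $l=k$ and $a=1$. Thus $(J,\Phi)=(p,\Phi^*)$, and (7) gives $\xi\sim\mathcal N(0,\sigma^2I_D)$. ∎

### A.2 Construction of the Bottleneck

**Lemma 4.** *In either case of Theorem 1, there are $r,b>0$, an event $T$ for the data, and a statistic $R(X,Z)$ with the following properties. Changing one row of $Z$ changes $R$ by at most $1/N$. The event $T\cap\{R(X,Z^0)<r\}$ holds w.h.p. For large $N$, the event*

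$$E=T\cap\{R\le2r\}\cap\big(\{R\ge r\}\cup\{\theta\notin U_\varepsilon\}\big)$$

*satisfies $M(E)\le e^{-N(I+b)}$. In case (b), $r$ and $b$ do not depend on $\sigma$, and $M(T\cap\{R\le2r\})\le e^{-2NI/3}$ for large $N$.*

We may decrease $\varepsilon$ in the proof, since this only enlarges $E$.

*Proof in case (a).* Assume $\varepsilon<\min(p_L^\circ,1-p_1^\circ)$. Let $\mu^\circ$ and $F^\circ$ be the true laws when the frequencies are $p^\circ$. By Lemma 3(i), we can choose $r$ so that every $\mu\in\mathcal M$ with $d(\mu,\mu^\circ)\le3r$ has all its weights and features within $\varepsilon/2$ of $(p^\circ,\Phi^*)$.

There is $s\in(0,r/2)$ such that every $\mu\in\mathcal M$, with first marginal $F$, satisfies

$$d(\mu,\mu^\circ)\le3r\ \text{ and }\ d(F,F^\circ)\le2s\quad\Longrightarrow\quad d(\mu,\mu^\circ)<r/2. \tag{8}$$

Otherwise, take counterexamples with $s\to0$. They are tight, and a limit point has first marginal $F^\circ$ and distance at least $r/2$ from $\mu^\circ$. This contradicts Lemma 3, applied with $p^\circ$.

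Let $\hat\mu$ and $\hat F$ be the empirical laws of $(X_n,x_n)$ and $X_n$. Set $R=d(\hat\mu,\mu^\circ)$ and $T=\{d(\hat F,F^\circ)\le s\}$. Since $r$ and $s$ do not depend on $p$, every $p$ near enough to $p^\circ$ satisfies

$$\max_k|q_k-p_k^\circ|\le\varepsilon/2,\qquad I\le s^2/8,\qquad d(\mu_0,\mu^\circ)<r/2,\qquad d(F_0,F^\circ)<s/2.$$

In particular, $T\cap\{R(X,Z^*)<r\}$ holds w.h.p.

Now fix any $\theta$, and suppose that $d(\hat\mu,\mu_\theta)\le s$ and $d(\hat F,F_\theta)\le s$. On $T\cap\{R\le2r\}$, the law $\mu_\theta$ satisfies the hypotheses of (8). Hence $R<r$ and $\theta\in U_\varepsilon$, so $E$ fails. By (6), $M(E)\le2e^{-Ns^2/2}$, and we may take $b=s^2/4$.

*Proof in case (b).* Choose $0<\beta\le\varepsilon/2$ so that the closed balls of radius $(2L+1)\beta$ around the points $v\Phi^*$, $v\in\{-1,0,1\}^L$, are disjoint. Define $u(X_n)=u$ if $|X_n-u\Phi^*|\le\beta$ for some $u\in\{0,1\}^L$, and $u(X_n)=\dagger$ otherwise.

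Let $R$ be the fraction of rows with $x_n\ne u(X_n)$. Let $T$ be the event that the empirical law of the $u(X_n)$ is within total variation distance $s$ of $Q_p$. We choose $r$ and $s\le r$ below.

Let $P_\theta$ be the law of $(u(X_n),x_n)$ given $\theta$. The empirical law of these pairs takes polynomially many values, and it equals $\nu$ with probability at most $e^{-N\,\mathrm{KL}(\nu\|P_\theta)}$. It therefore suffices to bound this divergence from below.

*Step 1: locating the parameters.* We claim that there are $r,b_1>0$ with the following property. If the $u$-marginal of $\nu$ is within $r$ of $Q_p$ and $\nu(x\ne u)\le2r$, then $\mathrm{KL}(\nu\|P_\theta)\ge3I/4$. Moreover, $\mathrm{KL}(\nu\|P_\theta)>I+b_1$ unless

$$|J_k-q_k|\le\varepsilon\quad\text{and}\quad|\Phi_k-\Phi_k^*|\le2\beta\qquad\text{for all }k\le L. \tag{9}$$

We have $P_\theta(u,u)=Q_J(u)a_u$, where $a_u=\mathbb P(|\xi-u(\Phi^*-\Phi)|\le\beta)$. Consider any sequence with $r\to0$, allowing arbitrary laws of $\xi$. Then $\nu$ converges to the law with $x=u\sim Q_p$. Pass to a subsequence along which $J$, $a$ and $P_\theta$ converge. By lower semicontinuity, the lower limit of the divergence is at least

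$$\sum_{k\le L}\mathrm{kl}(p_k,J_k)-\sum_uQ_p(u)\log a_u,$$

evaluated at the limits. Since $J$ is decreasing, this is at least $I$. Equality requires $J=q$ and $a_u=1$ for every $u$.

In the case of equality, the balls of radius $\beta$ around $0$ and around $\Phi_k^*-\Phi_k$ eventually both have $\xi$-probability above $1/2$. They must then intersect, which gives (9). Thus no sequence of counterexamples with $r,b_1\to0$ exists, and the claim follows.

*Step 2: the cost of leaving.* We claim that there are $s,b_2>0$ such that, for all small $\sigma$, we have $\mathrm{KL}(\nu\|P_\theta)>I+b_2$ whenever (9) holds, the $u$-marginal of $\nu$ is within $s$ of $Q_p$, and $\nu(x\ne u)\ge r$.

Under (9), the triangle inequality gives, for $u\ne\dagger$,

$$P_\theta(u,x)\le Q_J(x)\lambda_{u-x},\qquad\lambda_v=\mathbb P\big(|\xi-v\Phi^*|\le(2L+1)\beta\big),\qquad\sum_v\lambda_v\le1. \tag{10}$$

If the claim fails, take counterexamples with $s,b_2,\sigma\to0$ and pass to limits $\nu,P,J,\lambda$. These satisfy (10) and $\mathrm{KL}(\nu\|P)\le I$. The $u$-marginal of $\nu$ is $Q_p$, and $\nu(x\ne u)\ge r$.

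If $K=L$, then $\xi=\sigma e$ along the sequence, so the limit has $\lambda_v=0$ for $v\ne0$. The divergence is infinite, which is a contradiction.

If (4) holds, take $\varepsilon$ small enough from the outset that, for some $\vartheta<1$, condition (9) implies

$$p_k(1-J_k)/J_k\le\vartheta,\qquad(1-p_k)J_k/(1-J_k)\le\vartheta.$$

Define

$$\omega(u,x)=\frac{Q_p(u)}{Q_J(u)}\,Q_J(x)\,\lambda_{u-x}\,\vartheta^{-1\{x\ne u\}}.$$

For fixed $v$, the sum $\sum_uQ_p(u)Q_J(u-v)/Q_J(u)$ factorises over $k$. The $k$-th factor is $1$ if $v_k=0$, and is one of the two ratios above otherwise. The sum is therefore at most $\vartheta$ for $v\ne0$, so $\omega$ has total mass at most one. By (10),

$$0\le\sum\nu\log\frac\nu\omega\le\mathrm{KL}(\nu\|P)-\sum_{k\le L}\mathrm{kl}(p_k,J_k)-r\log\frac1\vartheta\le-r\log\frac1\vartheta.$$

This is again a contradiction, and the claim follows.

On $E$, either (9) fails, or (9) holds and $R\ge r$. The two steps prove the lemma with $b=\min(b_1,b_2)/2$. Finally, $T\cap\{R(X,Z^0)<r\}$ holds w.h.p. once $\mathbb P(\sigma|e_1|>\beta)<s/2$ and $\sigma^4<r/2$. ∎

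### A.3 Proofs of Theorem 1 and Proposition 2

By Lemma 2, the hypothesis of Lemma 1 holds with $a=I+b/2$ for an event $G$ of probability tending to one. In case (a), use part (i) and the fact that $(X,Z^0)$ has density $f_0(X,Z)$. In case (b), use part (iii) and the fact that its density is at most $f_0(X)$.

By Lemmas 1 and 4, the probability that $G$ holds and step $t$ lies in $E$ is at most $e^{-Nb/2}$. Hence, w.h.p., the sampler avoids $E$ for all $t\le e^{Nb/4}$.

We also have $T$ and $R<r$ initially, w.h.p. If $R<r$ at one step, locality gives $R\le2r$ at the next. Avoiding $E$ then forces $R<r$ and $\theta\in U_\varepsilon$. Theorem 1 follows by induction, with $c=b/4$.

For Proposition 2, suppose that $F_{\theta_i}\to F_0$ with $\theta_i\in U_\varepsilon$. The laws $\mu_{\theta_i}$ are tight, so Lemma 3 shows that the first $L$ weights converge to $p$. This is impossible, since $p$ is not decreasing. Hence $\delta=\inf_{U_\varepsilon}d(F_\theta,F_0)>0$.

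By (6),

$$\mathbb E\Big[1\{d(\hat F,F_0)<\delta/2\}\frac{m(X)\,\Pi(U_\varepsilon\mid X)}{f_0(X)}\Big]=M\big(\theta\in U_\varepsilon,\ d(\hat F,F_0)<\delta/2\big)\le e^{-N\delta^2/8}.$$

Markov's inequality and Lemma 2(ii) complete the proof. ∎

### A.4 Proof of Theorem 3

Fix linearly independent vectors $\Phi_1^\circ,\Phi_2^\circ$. Apply the construction in case (a) of Lemma 4 to these features, with $L=2$ and $p=p^\circ=(1/2,1/2)$. It gives $\varepsilon,r,s$ and an event $E$ with $M(E)\le2e^{-Ns^2/2}$. For $\delta<\varepsilon$, let

$$B=\Big\{\theta:\ |J_k-\tfrac12|\le\delta\text{ and }|\Phi_k-\Phi^\circ_{3-k}|\le\delta\text{ for }k=1,2,\quad\sum_{k>2}J_k\le\delta\Big\}.$$

Then $\Pi(B)>0$. Let $Z'$ be $Z$ with its first two columns exchanged. Let $\theta'$ be $\theta$ with $\Phi_1$ and $\Phi_2$ exchanged and the weights unchanged. The map $\theta\mapsto\theta'$ preserves the prior, and for $\theta\in B$,

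$$f_\theta(X,Z)\le\Big(\frac{1+2\delta}{1-2\delta}\Big)^{2N}f_{\theta'}(X,Z').$$

For small $\delta$, Lemma 1 therefore applies with $G=\{\theta^*\in B\}$ and $a=s^2/4$.

As $\delta\to0$, the law of an observation and its exchanged first two allocations tends to $\mu^\circ$, uniformly over $B$. So for small $\delta$, the event $T\cap\{R(X,Z^0)<r\}$ holds w.h.p. given $G$. The induction of Section A.3 gives $|\Phi_1^t-\Phi_1^\circ|\le\varepsilon$ for all $t\le e^{Ns^2/8}$, w.h.p. Since $|\Phi_1^\circ-\Phi_2^\circ|\ge3\varepsilon$, this implies $|\Phi_1^t-\Phi_1^*|>\varepsilon$.

For the posterior, we use Doob's theorem: an identifiable i.i.d. model on Borel subsets of Polish spaces is consistent at prior-almost every parameter (Ghosal and van der Vaart, 2017, Section 6.2). Almost surely, the weights are distinct, the features are pairwise non-parallel, no finite nonempty set of features sums to zero, and $\sum_kJ_ke^{j|\Phi_k|}<\infty$ for all $j$. We show that $F_\theta$ determines $\theta$ on this set.

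The moment generating function of $F_\theta$ is entire, and its zeros are the hyperplanes $t\cdot\Phi_k=\ell(J_k)+i\pi(2j+1)$. Grouping them by direction determines every pair $(J_k,\Phi_k)$ up to the flip $(1-J_k,-\Phi_k)$. Two parameters with the same law thus differ by flips, and summability allows only finitely many. Each flip multiplies the generating function by $e^{-t\cdot\Phi_k}$. The flipped features must therefore sum to zero, so there are none. ∎

### A.5 Proof of Theorem 4

Partition $\mathcal G$ into sets $\mathcal G_\pi$ according to the final order of the features. The noiseless iteration commutes with row permutations, so $\mathbb P(\Phi^0\in\mathcal G_\pi\mid\Phi^0\in\mathcal G)=1/L!$.

Fix $\theta^0$ with $\Phi^0\in\mathcal G_\pi$. Let $\Phi^{(0)},\Phi^{(1)},\dots$ be its noiseless orbit, which is constant from some round $j$ onwards. We prove the following by induction on $t\le j$, for small $\sigma$: w.h.p., $|\Phi^t-\Phi^{(t)}|=O(\sigma)$ and $J^t\in[a,1-a]^L$. Here $a>0$ and the implied constants do not depend on $\sigma$.

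Assume this holds at time $t$, and let $z(\cdot)$ be the noiseless assignment for $\Phi^{(t)}$. By uniqueness, there are $g,h>0$ such that any row with $\sigma|e_n|\le h$ satisfies

$$|X_n-z\Phi^t|^2\ge|X_n-z(Z_n^*)\Phi^t|^2+g\qquad\text{for all }z\ne z(Z_n^*).$$

Such a row receives an allocation other than $z(Z_n^*)$ with probability at most

$$(2/a)^Le^{-g/(2\sigma^2)}. \tag{11}$$

Both (11) and $\mathbb P(\sigma|e_n|>h)$ are $o(\sigma^4)$. So w.h.p., $Z_n^{t+1}=z(Z_n^*)$ in all but $\sigma^4N$ rows.

It follows that, for $Z=Z^{t+1}$, the statistics $Z^\top Z/N$ and $Z^\top X/N$ are within $O(\sigma)$ of their noiseless values. The noiseless Gram matrix is invertible, because the least squares minimiser is unique. The conditional law of $\Phi$ is Gaussian, with mean $(Z^\top Z+\sigma^2\sigma_\phi^{-2}I_L)^{-1}Z^\top X$ and covariance $O(1/N)$. Hence $|\Phi^{t+1}-\Phi^{(t+1)}|=O(\sigma)$ w.h.p.

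The column means $\bar z_k$ are bounded away from $0$ by invertibility, and away from $1$ because $z(0)=0$. The conditional density of $J$ with respect to its prior is proportional to $\exp(-N\sum_k\mathrm{kl}(\bar z_k,J_k))$. The sum is at most $L$ on $[0.4,0.6]^L$, which has positive prior probability. For small $a$, it exceeds $L+1$ outside $[a,1-a]^L$. This completes the induction.

The same argument at $t=j$ shows that $Z^{j+1}$ is w.h.p. close to $Z^*$ listed in the order $\pi$. Each iteration consists of $N+1$ local steps, so Theorem 1(b) applies from this time, after a slight decrease of $c$.

Integrate over $\theta^0$ and apply Fatou's lemma, first in $N$ and then in $\sigma$. The iterated lower limit of the probability in Theorem 4 is at least $1/L!$. The $L!$ events are disjoint, so this bound is exact. ∎

### A.6 Proof of Theorem 5

Let $A$ be an event with $M(A)\le e^{-Na}$. By Markov's inequality, w.h.p.,

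$$m(X)\le Nf_0(X),\qquad m(X)\Pi(A\mid X)\le Ne^{-Na}f_0(X).$$

Data processing gives $\mathrm{KL}(\nu\|\Pi(\cdot\mid X))\ge-\nu(A)\log\Pi(A\mid X)-\log2$. Thus, simultaneously for all $\nu$,

$$\mathcal L(\nu)\le\log f_0(X)-Na\,\nu(A)+\log(2N). \tag{12}$$

Take $R,T,E,b$ from case (b) of Lemma 4, work on $T$, and set $\eta=b/4$. Lemma 2(iii) gives $\mathcal L(\nu_t)\ge\log f_0(X)-N(I+3b/4)$. Applying (12) to $E$ yields, uniformly in $t$,

$$\nu_t(r\le R\le2r)\le\frac{I+3b/4}{I+b}+o(1).$$

Under $\nu_t$, the statistic $R$ is an average of independent indicators, so its variance is at most $1/(4N)$. Its mean starts below $r$ and moves by at most $1/N$ per update. If the mean ever reached $3r/2$, then at the first such time the left side would be $1-o(1)$, which is impossible.

Hence $\nu_t(R\le2r)=1-o(1)$ uniformly in $t$. Now apply (12) to $T\cap\{R\le2r\}$ with $a=2I/3$, and use Lemma 2(ii) with constant $I/10$. This gives the first assertion. The second follows from $m(X)\le Nf_0(X)$ and Lemma 2(iii), applied to the sorted features. ∎

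### A.7 Proof of Theorem 6

The law of the output of the re-ranking update does not depend on the column order of its input. We may therefore assume that $p$ is decreasing, so $I=0$.

**Part (c).** The update ignores the current $\theta$, and Lemma 1 does not require locality. By (6), the event $\{d(\hat F,F_0)\le\delta/2,\ d(F_\theta,F_0)>\delta\}$ has $M$-probability at most $e^{-N\delta^2/8}$. Lemma 1, Lemma 2(i) and a union bound prove (c).

For the other parts, let $\theta^*=(p,\Phi^*)$. It is an interior point of the parameter space, and the prior density is positive and continuous there.

**Posterior approximation.** We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). For such a prior, it requires differentiability in quadratic mean, nonsingular Fisher information, and uniformly consistent tests of $\theta^*$ against the complement of each neighbourhood. It states that the posterior of $\sqrt N(\theta-\theta^*)$ is within $o_P(1)$ in total variation of a Gaussian law with fixed nonsingular covariance and a centre of order $O_P(1)$.

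Differentiability holds because the model is a smooth finite Gaussian mixture. Suppose that the score vanishes in a direction $(a_k,v_k)_{k\le L}$. Differentiating the log moment generating function gives

$$\sum_k\frac{a_k(e^{t\cdot\Phi_k^*}-1)+p_k(t\cdot v_k)e^{t\cdot\Phi_k^*}}{1-p_k+p_ke^{t\cdot\Phi_k^*}}=0.$$

At a generic zero of the $k$-th denominator, the other terms are finite. So $a_k/p_k+(1-p_k)\,t\cdot v_k$ vanishes on infinitely many parallel hyperplanes, which forces $a_k=0$ and $v_k=0$. The Fisher information is thus nonsingular.

By (6), the tests exist if $F_{\theta_i}\to F_0$ implies $\theta_i\to\theta^*$. Dividing out the Gaussian characteristic function shows that the laws of $x\Phi$ under $\theta_i$ converge to that of $Z_1^*\Phi^*$. The limit has $2^L$ atoms and the approximants have at most $2^L$, so the features stay bounded.

At any limit point of the $\theta_i$, the sets $\{x\Phi\}$ and $\{u\Phi^*\}$ are the vertices of the same parallelepiped. Comparing the edges at the origin shows that $\Phi$ is a row permutation of $\Phi^*$. Then $J$ is the same permutation of $p$, and the ordering forces $\theta=\theta^*$.

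**Part (a).** Put $S(Z)=N^{-1}(Z^\top Z,Z^\top X)$ and $s^*=\mathbb ES(Z^*)$. Call $Z$ *$A$-good* if $|S(Z)-s^*|\le A/\sqrt N$.

For an $A$-good input, the updated value of $\sqrt N(\theta-\theta^*)$ is uniformly within $o(1)$ in total variation of a Gaussian law with fixed nonsingular covariance and mean $O(A)$. For $\Phi$, this follows from its Gaussian conditional. For $J$, it follows from the local limit theorem for beta densities. The first factor in (5) is bounded, and continuous and positive at $p$, and sorting is the identity w.h.p.

Next, $\mathbb E(S(Z)\mid\theta,X)=N^{-1}\sum_n\psi_\theta(X_n)$, where $\psi_\theta(y)=\mathbb E_\theta((z^\top z,z^\top y)\mid y)$ and $\mathbb E\psi_{\theta^*}(X_1)=s^*$. The derivative of $\psi_\theta$ is a conditional covariance with the complete-data score. Hence, for $\theta$ near $\theta^*$ and any allocation $z'$,

$$|\nabla_\theta\psi_\theta(y)|\le C(1+\sigma^{-2})(1+|y|^2)\,\mathbb P_\theta(z\ne z'\mid y). \tag{13}$$

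The conditional variance of $S(Z)$ is at most $CN^{-2}\sum_n(1+|X_n|^2)$.

Fix $\zeta>0$. We work on a data event of probability at least $1-\zeta$ on which the Bernstein–von Mises error tends to zero and three quantities are bounded: the Gaussian centre, $N^{-1}\sum_n|X_n|^2$, and $N^{-1/2}\sum_n(\psi_{\theta^*}(X_n)-s^*)$. Start from any $A$-good allocation.

Comparing the two Gaussian approximations shows that, for some $C_0\ge1$ and all large $N$, the law of $\theta^0$ is at most $C_0\Pi(\cdot\mid X)$ plus a measure of mass $\zeta$. Choose $A_1$ so that the ball $B_N=\{|\theta-\theta^*|\le A_1/\sqrt N\}$ has posterior probability at least $1-\zeta/C_0$. Invariance gives $\mathbb P(\theta^t\notin B_N)\le2\zeta$ for every $t$.

By (13) and Chebyshev's inequality, there is $A_2$ such that the allocation drawn from any $\theta\in B_N$ is $A_2$-good with probability at least $1/2$. Gaussian laws with a common covariance and bounded means dominate a common nonzero measure. So for large $N$, the transition laws from any two points of $B_N$ overlap by at least some $\delta>0$ that does not depend on $N$.

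Couple the chain with a stationary copy, maximally at each step. By Markov's inequality, with probability at least $1-6\zeta$, both copies lie in $B_N$ during at least half of the first $t$ steps. Therefore

$$\Delta_t\le6\zeta+(1-\delta)^{t/2}. \tag{14}$$

For large $A$, the matrix $Z^*$ is $A$-good with probability at least $1-\zeta$. Letting $t\to\infty$ and then $\zeta\to0$ proves (a).

**Part (b).** Fix $\theta^0$ with $\Phi^0\in\mathcal G$. The induction of Section A.5 applies up to column permutations, with the symmetrised prior in the bound for the weights. For small $\sigma$, the allocation is thus w.h.p. close to a column permutation of $Z^*$ after a fixed number of iterations. The next update puts $\theta$, w.h.p., in a small ball $V$ around $\theta^*$. We choose $V$ independently of $\sigma$, so that (11) holds throughout it.

Take $z'=Z_n^*$ in (13). By (11) and the law of large numbers, the map $\theta\mapsto N^{-1}\sum_n\psi_\theta(X_n)$ is w.h.p. Lipschitz on $V$, with a constant $\kappa_\sigma$ that tends to zero with $\sigma$.

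The update of $\theta$ is centred, up to $O(1/N)$, at the column means and the least squares estimate. These are Lipschitz functions of $S$ near $s^*$, with a constant $C_1$ independent of $\sigma$, and they equal $\theta^*$ at $s^*$. Before sorting, the fluctuations have second moment $O(1/N)$, because the normalised density (5) is at most a constant times a product of beta densities.

Say that an iteration fails if its allocation is not close to $Z^*$, if sorting is not the identity, or if $\theta$ leaves $V$. By Chebyshev's inequality, an iteration from $V$ fails with probability $O(1/N)$. So w.h.p. there is no failure in $\lceil\log N\rceil$ iterations.

Let $a_t$ be the expectation of $|\theta^t-\theta^*|$ on the event of no failure since entering $V$. On the data event of part (a), intersected with the w.h.p. events above,

$$a_{t+1}\le C_1\kappa_\sigma a_t+C/\sqrt N.$$

For small $\sigma$, we have $C_1\kappa_\sigma\le1/2$. After $\lceil\frac12\log_2N\rceil$ further iterations, $a_t=O(N^{-1/2})$. For large $A$, the next allocation is then $A$-good with probability at least $1-\zeta$.

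Since $\log N-\frac12\log_2N\to\infty$ and $\zeta$ is arbitrary, (14) gives $\mathbb E\Delta_{\lceil\log N\rceil}\to0$ for this $\theta^0$ and all small $\sigma$. Integrating over $\theta^0$ with the reverse Fatou lemma proves (b). ∎

### A.8 Proof of Proposition 7

Redefine $\mathcal M$ using $\sum_{k\le L}x_kw_k\Phi_k+\xi$. Only Lemmas 2(i), 2(ii) and 3 need changes.

In Lemma 2, the last term of $\kappa$ becomes an average of divergences between centred Gaussian laws. It is continuous in $\Phi$ and vanishes at $\Phi^*$, so the proof is unchanged.

In Lemma 3(i), the two conditional characteristic functions have ratio $\exp(-\sigma_w^2(t\cdot\Phi_k)^2/2)$ near the origin. Hence $\Phi_k$ converges up to sign.

In Lemma 3(ii), the factors in (7) become $1-J_k+J_k\exp(\sigma_w^2(t\cdot\Phi_k)^2/2)$. Their zeros again form countably many hyperplanes. Matching one of them gives

$$\Phi_k=a\Phi_l^*,\qquad a^2(2j+1)=1,\qquad\ell(J_k)=a^2\ell(p_l).$$

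Since $1-3^{-1/2}>1/3$, the choice of $\varepsilon_0$ forces $l=k$ and $a=\pm1$. Thus $J=p$ and $\mu=\mu_0$. Case (a) of Lemma 4 and Section A.3 now apply as written. ∎
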